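# Learning Tensorial Models of Information-Bounded Data under Randomly Missing Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models with tractable marginalization are natural classifiers under missing data. However, the usual guarantees for learning them assume that the data come from a well-conditioned model of the same kind. We show that when random blocks of the input are hidden, a bound on information can replace this assumption.

Place $N$ pixels, each taking $q$ values, on the leaves of a known balanced binary tree, and hide every subtree independently with probability $\sigma$. Suppose the pointwise mutual information between any two sibling regions is at most $I$, except with probability $c\epsilon^2/N^2$ for a small constant $c$. We learn a convolutional arithmetic circuit, with real weights, that is within $\ell_1$ distance $\epsilon$ of the law of the masked data. The running time is $\exp(O(\Lambda^2\log^5N/\sigma))$, where $\Lambda=I+\ln(Nq/\sigma\epsilon)$.

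This is quasi-polynomial for every Tensorial Mixture Model of polynomial size on the tree, whatever its weights, even when only an inverse-polylogarithmic fraction of the pixels is hidden in expectation. It also covers distributions that need circuits of exponential width before masking. The resulting classifier is nearly Bayes-optimal on the masked data, simultaneously under all further missing-at-random deletions. The proof rests on a new bound for the spectrum of the masking operator.

## 1 Introduction

A classifier that can sum over the possible values of missing pixels does not need to know in advance which pixels will be missing. Sharir, Tamari, Cohen and Shashua [1] built Tensorial Mixture Models (TMMs) around this observation. A TMM is evaluated by a Convolutional Arithmetic Circuit (ConvAC) [2], and one forward pass computes any of its marginals. If the model matches the data, its predictions are optimal under every missing-at-random (MAR) mechanism.

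This conclusion rests on two premises: (i) a small circuit describes the data, and (ii) training finds that circuit. Both can fail. Universality gives no bound on the number of channels. Even when a small latent model is exactly right, learning it can be as hard as learning parity with noise [3]. The standard remedy is to assume that the transition matrices are nonsingular, which excludes the widening architectures used in [1].

We ask whether missing data can itself supply these premises. For one kind of missingness it can. In *random marginalization*, which appears in [1] as a training regularizer, receptive fields at every scale are discarded at random. We prove that after this operation, any distribution with little pointwise information between sibling regions is close to a ConvAC of quasi-polynomial width. Such a circuit can also be found in quasi-polynomial time. No latent structure, low rank or decay of correlations is assumed, and the labels may depend on the input arbitrarily.

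The guarantee concerns the masked data, so a classifier that discards blocks on purpose competes with the Bayes predictor that lacks the same blocks. The tree must be given, the circuit may have negative weights, and the exponents are too large for practice.

## 2 Tensorial Models under Random Marginalization

Let $X=(x_1,\dots,x_N)\in[q]^N$, with $N=2^L\ge2$ and $q\ge2$. The coordinates, which we call pixels, are the leaves of a complete binary tree. For images, the nodes are the rectangles obtained by halving the two axes in turn. We write $T_v$ for the subtree at $v$, $x_v$ for its pixels, and $v0,v1$ for the children of $v$. The marginal of a distribution $P$ on $x_v$ is $P_v$.

**Definition 1.** For $I\ge0$, a distribution $P$ is *$(I,\beta)$-bounded* if, for every internal node $v$,
$$\Pr_{X\sim P}\Big[P_v(x_v)>e^I\,P_{v0}(x_{v0})P_{v1}(x_{v1})\Big]\le\beta .$$

The following examples are verified in app. C.

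**Claim 1.**

(a) If each matrix $P_v(x_{v0},x_{v1})$ has rank at most $r$, then $P$ is $(\ln(r/\beta),\beta)$-bounded for all $\beta\in(0,1)$. This includes every TMM with at most $r$ channels whose pooling follows the tree, and every hidden Markov model with $r$ states.

(b) If $P\propto\exp\sum_vE_v(x_v)$ for arbitrary functions $E_v$ with values in $[0,b]$, then $P$ is $(2Lb,0)$-bounded.

(c) If $P$ is $(I,\beta)$-bounded with $\beta>0$, and $P'\le P/\pi$ is a distribution, then $P'$ is $(I+\ln\frac1{\pi\beta^2},\,3\beta/\pi)$-bounded.

### 2.1 Views and Convolutional Arithmetic Circuits

Mark each node independently with probability $\sigma$. The *view* $O_v$ is the symbol $\bot$ if $v$ is marked. Otherwise it is the pixel value if $v$ is a leaf, and the pair $(O_{v0},O_{v1})$ if $v$ is internal. Let $P^\sigma$ be the law of the view at the root. Each pixel is hidden with probability at most $(L+1)\sigma$.

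A *ConvAC of width $D$* assigns to each view $o$ of each node $v$ a real vector $a_v(o)$ of dimension at most $D$. The vectors at leaves and the vectors $a_v(\bot)$ are parameters. The remaining ones are computed by
$$a_v(o_0,o_1)=W_v\big(a_{v0}(o_0)\otimes a_{v1}(o_1)\big),$$
and the output is $Q(o)=c\cdot a_{\rm root}(o)$. Each such layer can be realized with $1\times1$ convolutions and product pooling on $D^2$ channels. By multilinearity, summing $Q$ over the values of a pixel $i$ amounts to substituting $\sum_{x\in[q]}a_i(x)$ for its vector. Marginalization therefore takes one pass, as it does in a TMM.

### 2.2 Universality and Learnability

**Theorem 1.** There is an absolute constant $c_0>0$ for which the following holds. Let $\sigma,\epsilon\in(0,\frac12]$, let $P$ be $(I,\beta)$-bounded with $\beta\le c_0\epsilon^2/N^2$, and put $\Lambda=I+\ln\frac{Nq}{\sigma\epsilon}$. Given these parameters and samples from $P$, a randomized algorithm outputs, with probability at least $1-\epsilon$, a ConvAC $Q$ satisfying
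$$\sum_o|Q(o)-P^\sigma(o)|\le\epsilon .$$
The width and the number of samples are $\exp(O(L^4\Lambda^2/\sigma))$. The running time is $\exp(O(L^5\Lambda^2/\sigma))$.

We count arithmetic operations and treat matrix diagonalization as a polynomial-time primitive. The proof is in app. B.

Take $\sigma=\delta/(L+1)$, so that at most a $\delta$ fraction of the pixels is hidden in expectation. If $r,q,1/\epsilon$ and $1/\delta$ are at most polynomial in $N$, then the masked law of every model in claim 1(a) is learned in time $\exp(O(\log^8N/\delta))$.

### 2.3 The Spectrum of Random Marginalization

The reason behind theorem 1 is that few functions of the input remain predictable after masking. We state this for an arbitrary rooted tree with at most two children per node, where every node $v$ carries a finite variable $y_v$.

**Definition 2.** A strictly positive distribution $R(y)$ is *$A$-regular* if each $y_v$ takes at most $e^A$ values and, for every $v$, there is a factorization
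$$R(y)=a(y_{T_{v0}})\,b(y_{T_{v1}})\,c(y_{\text{outside }T_v})\,\tau(y),\qquad 1\le\tau\le e^A .$$
An absent child contributes a constant factor.

Let $\omega$ contain each node independently with probability $\theta\in(0,1)$. Let $\mathcal S_\omega$ be the set of nodes outside $\bigcup_{u\in\omega}T_u$. On $L^2(R)$, define
$$E_\omega f=\mathbb E_R[f\mid y_{\mathcal S_\omega}],\qquad M=\mathbb E_\omega E_\omega .$$

**Theorem 2.** If $R$ is $A$-regular and $\gamma\in(0,1)$, then the number of eigenvalues of $M$ that are at least $\gamma^2$ is at most
$$e^{11}\,\gamma^{-2-(8A+44)/\theta}.$$

For a given $A$, the bound does not depend on the size or shape of the tree. It is proved in app. A, using an inequality for von Neumann entropy.

The algorithm builds a regular reference model from the leaves upward. For this model, it computes features that span the predictable functions, by multiplying the features of siblings and retaining only the directions that survive another round of masking. Theorem 2 limits the number of directions retained. The data are then used to fit the interaction between two siblings, which extends the reference model by one level.

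## 3 Classification under Missing Data

Let $Y\in[K]$ be a label, and let $O$ be the view of $X$. A *MAR mechanism on views* hides a further set $m$ of the pixels in $O$. It chooses $m$ with a probability $\mathcal Q(m\mid O)$ that does not depend on the values of the pixels in $m$.

**Corollary 1.** Let $\sigma,\epsilon\in(0,\frac12]$. Suppose the law of $X$ is $(I,\beta)$-bounded with $\beta\le c_1\epsilon^3/(K^3N^2)$, for a small absolute constant $c_1$. The law of $Y$ given $X$ is arbitrary. Within the bounds of theorem 1, with $\Lambda+\ln K$ in place of $\Lambda$, one can learn a classifier from complete labeled samples. With probability at least $1-\epsilon$, its error is within $\epsilon$ of the Bayes error simultaneously for all MAR mechanisms on views.

In particular, suppose that test inputs arrive with an unknown mask that is independent of the data. The i.i.d. corruption and missing rectangles studied in [1] are both of this kind. The classifier can draw the marks itself. It then comes within $\epsilon$ of the best predictor that knows the data distribution and loses those additional blocks.

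The next claim shows what the blocks contribute, and how far the bounds can be improved. We say that a learner *succeeds* on $P$ if, for every binary labeling, its expected error is within $1/4$ of the Bayes error.

**Claim 2.** For all sufficiently large $N$:

(a) There is a $(\ln8,0)$-bounded $P$ on $\{0,1\}^N$ such that every ConvAC on the tree within $\ell_1$ distance $1/2$ of the unmasked law has width at least $2^{N/8}/10$.

(b) Suppose individual pixels are hidden independently with probability $1/2$, and no larger blocks are marked. Then there is a $(\ln2,0)$-bounded $P$ on which success needs $2^{\Omega(N/\log N)}$ samples.

(c) Under random marginalization with $\frac1{100N}\le\sigma\le\frac1{100}$, there is a $(\ln q,0)$-bounded $P$ on which success needs $q^{1/(200\sigma)}/10$ samples.

Thus masking can reduce the required width from exponential to quasi-polynomial, and pixel-wise masking does not suffice for learning. By (c), the linear dependence of the exponent on $1/\sigma$ is optimal up to logarithmic factors. Taking $q=N$ and $\sigma=\Theta(1/L)$ shows that corollary 1 cannot be made polynomial.

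## 4 Related Works

ConvACs and their relation to hierarchical tensor decompositions are due to Cohen et al. [2]. The results on expressivity in [1, 2] establish universality and compare architectures. Theorem 1 instead bounds the width by a property of the data. In quantum physics, bounds on Rényi entanglement entropies of order below one yield efficient tensor network approximations [4]. Claim 2(a) shows that our hypothesis alone has no such consequence.

Mossel and Roch [3] learn latent trees in polynomial time under nonsingularity conditions, and observe that singular four-state models encode noisy parity. Tensor methods likewise need nondegeneracy [5]. These results learn the unmasked law of a parametric model, whereas we learn the masked law over a nonparametric class. Recent agnostic algorithms for tree tensor networks [6] concern quantum states, and compete with networks of a given width. Guarantees for classification with missing features are known under low-rank [7] and smoothness [8] assumptions.

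Our closest antecedents are in low-degree learning. Under the uniform distribution, functions that are stable to noise lie near a small, explicit space of polynomials [9, 10]. Kanade and Mossel [11] proposed using the eigenvectors of a Gibbs sampler for dependent data. Chandrasekaran et al. [12] obtain low-degree approximations and eigenvalue decay for certain high-temperature graphical models. Theorem 2 permits arbitrary bounded interactions on every region, and needs no high-temperature condition. It pays for this by masking blocks at all scales. Comparing against a perturbed benchmark follows the smoothed analysis of learning [13].

The operator $M$ is an augmentation operator of the kind studied in self-supervised learning [14, 15], where guarantees are expressed through its spectrum. We bound that spectrum and compute the corresponding features. Several of our steps adapt known ideas: centering in logarithmic Sobolev inequalities [16], dimension reduction by canonical correlations between views [17], sampling proportionally to leverage [18], and boosting against a family of tests [19].

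## 5 Summary

A bound on the pointwise information between sibling regions suffices to represent and learn block-masked data with a ConvAC. The circuit then gives near-optimal classification under any further MAR deletions. It remains open whether the tree can also be learned, and whether the weights can be made non-negative at comparable width.

## References

[1] O. Sharir, R. Tamari, N. Cohen, A. Shashua. Tensorial mixture models. arXiv:1610.04167, 2016.

[2] N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. COLT, 2016.

[3] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. Ann. Appl. Probab., 2006.

[4] F. Verstraete, J. I. Cirac. Matrix product states represent ground states faithfully. Phys. Rev. B, 2006.

[5] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

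[6] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.

[7] E. Hazan, R. Livni, Y. Mansour. Classification with low rank and missing data. ICML, 2015.

[8] T. Sell, T. Berrett, T. Cannings. Nonparametric classification with missing data. arXiv:2305.11672, 2023.

[9] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. JACM, 1993.

[10] A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. JCSS, 2004.

[11] V. Kanade, E. Mossel. MCMC learning. COLT, 2015.

[12] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[13] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT, 2024.

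[14] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[15] R. Zhai, B. Liu, A. Risteski, Z. Kolter, P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. ICLR, 2024.

[16] O. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. J. Funct. Anal., 1985.

[17] S. Kakade, D. Foster. Multi-view regression via canonical correlation analysis. COLT, 2007.

[18] A. Cohen, G. Migliorati. Optimal weighted least-squares methods. SMAI J. Comput. Math., 2017.

[19] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[20] G. Lindblad. Completely positive maps and entropy inequalities. Comm. Math. Phys., 1975.

## A Proof for the Spectral Bound

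We first prove an entropy inequality, and then apply it to the top eigenspace of $M$. We use the following notation and facts.

- A *state* $\rho$ is a positive semidefinite matrix of trace one. Its entropy is $S(\rho)=-\operatorname{Tr}\rho\ln\rho$, and $S(\rho)\ge-\ln\|\rho\|$. We write $p$ for its diagonal and $H(p)$ for Shannon entropy.
- A *pinching* $\Delta$ deletes the off-diagonal blocks with respect to an orthogonal decomposition. It satisfies $S(\Delta\rho)-S(\rho)=\mathsf D(\rho\|\Delta\rho)\ge0$, where $\mathsf D(\rho\|\rho')=\operatorname{Tr}\rho(\ln\rho-\ln\rho')$.
- Applying the same pinching to both arguments does not increase $\mathsf D$ [20].
- Regularity is preserved by conditioning on all variables outside a subtree. It is also preserved by summing out whole subtrees. Indeed, for a surviving node, each summed variable belongs to just one of $a,b,c$, so $\tau$ is replaced by a weighted average of its values.

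For a regular law $\mu$, identify $L^2(\mu)$ with Euclidean space by $f\mapsto f\sqrt\mu$. Let $\Pi_u$ be the orthogonal projection onto functions that do not depend on $y_{T_u}$. Define
$$\mathcal L_\mu=\sum_u(\mathrm{Id}-\Pi_u),\qquad \Phi_\mu(\rho)=S(\rho)+\mathrm{KL}(p\|\mu).$$

**Lemma 1.** Let $\mu$ be $A$-regular and $\kappa=4A+22$. Every state satisfies $\Phi_\mu(\rho)\le\kappa\operatorname{Tr}(\rho\mathcal L_\mu)+11$.

*Proof.* We induct on the tree. For the empty tree, $\Phi=0$. Otherwise let $v$ be the root, and write $y=(y_v,y_0,y_1)$, where $y_i$ collects the variables in $T_{vi}$. Let $\mathcal L'$ be the sum of the terms of $\mathcal L_\mu$ with $u\ne v$.

*Splitting.* Let $\Delta_0$ pinch according to the value of $(y_v,y_1)$, and let $\Delta_1$ pinch according to $(y_v,y_0)$. Their composition retains only the diagonal. The inequality $\mathsf D(\rho\|\Delta_0\rho)\ge\mathsf D(\Delta_1\rho\|\Delta_1\Delta_0\rho)$ therefore reads
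$$S(\rho)-H(p)\le\sum_{i=0,1}\big[S(\Delta_i\rho)-H(p)\big].\tag{1}$$

In definition 2, normalize $a$ and $b$ to be probability vectors. Then $\mu\ge e^{-2A}ab$, while $\mu(y_0|y_v,y_1)\le e^Aa$ and $\mu(y_1|y_v,y_0)\le e^Ab$. Hence
$$-\ln\mu(y)\le-\ln\mu(y_0|y_v,y_1)-\ln\mu(y_1|y_v,y_0)+4A.\tag{2}$$

Write $\Delta_i\rho=\bigoplus_zp(z)\rho_{i,z}$, where $z$ ranges over the values of the variables used by $\Delta_i$. Adding eq. 1 to the $p$-average of eq. 2 gives
$$\Phi_\mu(\rho)\le\sum_{i=0,1}\sum_zp(z)\,\Phi_{\mu(\cdot|z)}(\rho_{i,z})+4A .$$
For $u\in T_{vi}$, the operator $\Pi_u$ is block diagonal in $z$, and its blocks are the corresponding projections for $\mu(\cdot|z)$. By induction, every state satisfies
$$\Phi_\mu(\rho)\le\kappa\operatorname{Tr}(\rho\mathcal L')+22+4A=\kappa\operatorname{Tr}(\rho\mathcal L')+\kappa.\tag{3}$$

*Centering.* The operator $\Pi=\Pi_v$ projects onto the vector $\sqrt\mu$. Put $\lambda=1-\operatorname{Tr}\rho\Pi$. If $\lambda=0$, then $\rho=\Pi$ and $\Phi_\mu(\rho)=0$. Otherwise let
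$$\rho'=(\mathrm{Id}-\Pi)\rho(\mathrm{Id}-\Pi)/\lambda,$$
with diagonal $p'$. Pinching by $\Pi$ gives $S(\rho)\le\lambda S(\rho')+\ln2$.

The triangle inequality, applied to the columns of $\rho^{1/2}=\rho^{1/2}\Pi+\rho^{1/2}(\mathrm{Id}-\Pi)$, gives
$$\sqrt{p/\mu}\le1+g,\qquad g=\sqrt{\lambda p'/\mu},\qquad\mathbb E_\mu g^2=\lambda\le1 .$$
The function $\varphi(s)=s^2\ln s^2$ is non-positive on $[0,1]$ and increasing on $[1,\infty)$, and $\varphi'(s)\le\frac32s^2+2s$. Therefore
$$\mathrm{KL}(p\|\mu)\le\mathbb E_\mu\varphi(1+g)\le\mathbb E_\mu\Big[\varphi(g)+\tfrac32(1+g)^2+2(1+g)\Big]\le\lambda\,\mathrm{KL}(p'\|\mu)+10 .$$

It follows that $\Phi_\mu(\rho)\le\lambda\Phi_\mu(\rho')+11$. Apply eq. 3 to $\rho'$. Since $\mathcal L'\Pi=0$, we have $\lambda\operatorname{Tr}\rho'\mathcal L'=\operatorname{Tr}\rho\mathcal L'$, and so
$$\Phi_\mu(\rho)\le\kappa\operatorname{Tr}\rho\mathcal L'+\kappa\lambda+11=\kappa\operatorname{Tr}\rho\mathcal L_\mu+11.\qquad\blacksquare$$

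*Proof of theorem 2.* Let $V$ be the span of the eigenvectors in question, and let $n=\dim V$. Let $G_\omega$ be the compression of $E_\omega$ to $V$. Write $\mathbb E_s$ for expectation over marks of probability $1-e^{-s}$, and put $G(s)=\mathbb E_sG_\omega$. Then $G(0)=\mathrm{Id}$ and
$$-G'(s)=\mathbb E_s\sum_u(G_\omega-G_{\omega\cup\{u\}})\succeq0 .$$

Let $s_0=-\ln(1-\theta)\ge\theta$. By the choice of $V$, we have $G(s)\succeq\gamma^2\mathrm{Id}$ on $[0,s_0]$. Thus $\ln\det G$ falls by at most $2n\ln(1/\gamma)$ over this interval. At some $s$ in it, writing $G=G(s)$,
$$\frac1n\,\mathbb E_s\sum_u\operatorname{Tr}G^{-1}(G_\omega-G_{\omega\cup\{u\}})\le\frac{2\ln(1/\gamma)}\theta.\tag{4}$$

Let $\mu_\omega$ be the marginal of $R$ on $\mathcal S_\omega$, which is $A$-regular. Define
$$U_\omega=n^{-1/2}E_\omega G^{-1/2}:V\to L^2(\mu_\omega),\qquad w_\omega=\operatorname{Tr}U_\omega U_\omega^\top .$$
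Then $\mathbb E_sw_\omega=1$. When $w_\omega>0$, the state $\rho_\omega=U_\omega U_\omega^\top/w_\omega$ has norm at most $1/(n\gamma^2w_\omega)$. Lemma 1 gives
$$\ln(n\gamma^2w_\omega)\le11+\kappa\operatorname{Tr}\rho_\omega\mathcal L_{\mu_\omega}.$$

For $u\in\mathcal S_\omega$ we have $\Pi_uE_\omega=E_{\omega\cup\{u\}}$, and marking any other node changes nothing. Hence $\mathbb E_s[w_\omega\operatorname{Tr}\rho_\omega\mathcal L_{\mu_\omega}]$ is the left side of eq. 4. Multiply the last display by $w_\omega$ and average. Since $\mathbb E_sw_\omega\ln w_\omega\ge0$, we obtain
$$\ln(n\gamma^2)\le11+2\kappa\ln(1/\gamma)/\theta.\qquad\blacksquare$$

## B Proof for Learnability under Random Marginalization

We split the masking into $J=L^2+L$ independent rounds. Each round marks each node with probability $\theta$, where $(1-\theta)^J=1-\sigma$, so $\theta\ge\sigma/J$. Let $O_v^j$ be the view using the marks of rounds $1,\dots,j$, and let $\bar O_v^j=(O^j_{v0},O^j_{v1})$. A superscript $j$ on a distribution denotes the law of its view at round $j$. Set
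$$\zeta=c_0\epsilon^2/N^2,\qquad B=4q^2e^I,\qquad C=2B/\zeta,\qquad\gamma=C^{-4L-4},\qquad\eta_h=C^{4h}\gamma .$$
All constants in $O(\cdot)$ are absolute. By taking $c_0$ small, we may assume that $C$ exceeds any fixed constant.

### B.1 Reference Models

A *reference model* $R_v$ is a law on the pixels and marks in $T_v$. At a leaf, the pixel is uniform and the marks have their usual law. At an internal node,
$$R_v\propto F_v\cdot\big(\text{law of the marks at }v\ \otimes R_{v0}\otimes R_{v1}\big),$$
where $F_v\in[\zeta,2B]$ is a known function of $\bar O_v^j$ for some round $j$. The model is *frozen at round $i$* if all its factors use rounds at most $i$. In that case, the marks of later rounds are independent of each other and of all remaining variables.

Let $y_u^j$ record the first round, if any, among $1,\dots,j$ in which $u$ is marked. If $u$ is a leaf, let it also record the pixel. For a model frozen at $i\le j$, the law of $y^j$ is $A$-regular with
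$$A=L\ln C+\ln\big(2q(J+1)/\theta\big).$$
To check this at a node $u$, put into $\tau$ the factors of $u$ and its ancestors, together with the prior weight of $y_u^j$. The ratio of largest to smallest value is at most $C$ for each factor, and at most $2/\theta$ for the prior weight.

Let $D$ be the bound of theorem 2 for these values of $A,\theta,\gamma$. Then $\ln D=O(L^4\Lambda^2/\sigma)$, and $D$ exceeds each of $N,J,q+1,C$ and $1/\gamma$. Every factor that we construct can be evaluated in time $D^{O(1)}$, by computing and storing the features of a view from the leaves upward.

### B.2 Computing the Predictable Features

**Lemma 2.** Let $R_v$ be frozen at round $i$, with $i+\text{height}(v)\le J$. For every $w\in T_v$ of height $h$ and every $j\in[i+h,J]$, one can compute a vector $\psi_w^j$ of at most $D$ functions of $O_w^j$ with the following properties in $L^2(R_w)$.

1. Its Gram matrix is within $\gamma$ of the identity in operator norm.
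2. For every function $g$ of $y^i_{T_w}$ with $|g|\le1$, the function $\mathbb E[g\mid O_w^j]$ is within $\eta_h$ of the span of $\psi_w^j$.

One can also compute a ConvAC of width $D$ within $\ell_1$ distance $\zeta$ of $R_v^J$. The procedure uses $D^{O(1)}$ Monte Carlo estimates, each failing with probability at most $e^{-D}$. As long as none has failed, its expected time is $D^{O(L)}$.

*Proof.* At a leaf, use the normalized indicators of the possible views. Now let $w$ be internal, and write $0,1$ for its children. Put $\eta=\eta_{h-1}$ and $R^\times=R_0\otimes R_1$. For each $j\ge i+h-1$, put $\phi=\psi_0^j\otimes\psi_1^j$. Its Gram matrix under $R^\times$ is within $3\gamma$ of the identity.

We first observe that for every function $G$ of $y^i$ on the two child subtrees,
$$\operatorname{dist}_{L^2(R^\times)}\big(\mathbb E^\times[G\mid\bar O_w^j],\ \operatorname{span}\phi\big)\le2\eta\|G\|_\infty.\tag{5}$$
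Indeed, let $\mathsf K_0,\mathsf K_1$ be the conditional expectations given the children's views, and let $\mathsf P_0,\mathsf P_1$ be the projections onto their feature spans. The error is the image of $G$ under
$$(\mathrm{Id}-\mathsf P_0)\mathsf K_0\otimes\mathsf K_1+\mathsf P_0\mathsf K_0\otimes(\mathrm{Id}-\mathsf P_1)\mathsf K_1 .$$
In each term, apply property 2 to the factor containing $\mathrm{Id}-\mathsf P$, with the other child's variables fixed. The other factor is an $L^2$ contraction.

*The density ratio.* Let $k=F_w/\mathbb E^\times F_w$ and $k^j=\mathbb E^\times[k\mid\bar O_w^j]$. Both take values in $[1/C,C]$. Estimate the vector $\mathbb E_{R_w}\phi=\mathbb E^\times[k^j\phi]$ to accuracy $\gamma$. The inner product of this estimate with $\phi$ is within $O(C\gamma)$ of the projection of $k^j$ onto the span of $\phi$. Clip it to $[1/C,C]$, and call the result $\hat k^j$. By eq. 5,
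$$\|\hat k^j-k^j\|_{L^2(R^\times)}=O(C\eta).\tag{6}$$

*Candidate features.* Define $\Psi^j(\bot)=(1,0)$, and define $\Psi^j=(0,\phi/\hat k^j)$ on all other views. Fix $g$ as in property 2, and let $f^j=\mathbb E_{R_w}[g\mid O_w^j]$. Away from $\bot$, the node $w$ is unmarked, and Bayes' rule gives
$$f^j=\mathbb E^\times[gk\mid\bar O_w^j]/k^j .$$
Let $u\cdot\phi$ be the projection of the numerator onto the span of $\phi$, so that $\|u\|\le2C$. Then
$$f^j-\frac{u\cdot\phi}{\hat k^j}=\frac{\mathbb E^\times[gk\mid\bar O_w^j]-u\cdot\phi}{\hat k^j}+f^j\,\frac{\hat k^j-k^j}{\hat k^j}.$$
Now use eq. 5, eq. 6, $|f^j|\le1$ and $k\le C$. They show that $f^j$ is within $O(C^3\eta)$, in $L^2(R_w)$, of a combination of the entries of $\Psi^j$ with coefficient norm $O(C)$.

Estimate the Gram matrix of $\Psi^j$ to accuracy $\gamma^3$. Discard the eigenvectors of the estimate with eigenvalue below $\gamma^2$, and rescale the others to estimated norm one. The resulting vector $\tilde\Psi^j$ has Gram matrix within $\gamma$ of the identity, and $\|\tilde\Psi^j\|\le\|\Psi^j\|/\gamma$ pointwise. The discarded part of the above combination has norm $O(C\gamma)$. Thus $f^j$ is within $O(C^3\eta)$ of the span of $\tilde\Psi^j$.

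*Pruning.* For $j\ge i+h$, let
$$\Xi=\mathbb E_{R_w}\big[\tilde\Psi^j(\tilde\Psi^{j-1})^\top\big].$$
Apply theorem 2 to $y^{j-1}$, with $\omega$ the marks of round $j$. A function $f$ of $O_w^{j-1}$ is a function of $y^{j-1}$. A function $f'$ of $O_w^j$ is a function of $\omega$ and $y^{j-1}_{\mathcal S_\omega}$. Hence
$$|\mathbb E[ff']|=|\mathbb E[f'E_\omega f]|\le\|f'\|\,\langle f,Mf\rangle^{1/2}.$$
After at most $D$ linear conditions are imposed on $f$, this is at most $\gamma\|f\|\|f'\|$. So at most $D$ singular values of $\Xi$ exceed $2\gamma$.

Compute an estimate $\hat\Xi$ of accuracy $\gamma$. Let $\psi_w^j$ consist of the coordinates of $\tilde\Psi^j$ along the left singular vectors of $\hat\Xi$ with singular value above $3\gamma$. There are at most $D$ of them, and property 1 holds.

For property 2, let $a$ and $a'$ be the coefficients of the projections of $f^j$ and $f^{j-1}$ onto the spans of $\tilde\Psi^j$ and $\tilde\Psi^{j-1}$. Both have norm at most 2. The view $O_w^j$ is computed from $O_w^{j-1}$ and from marks that are independent of $(g,O_w^{j-1})$. Therefore
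$$\mathbb E[\tilde\Psi^jf^j]=\mathbb E[\tilde\Psi^jg]=\mathbb E[\tilde\Psi^jf^{j-1}].$$
The left side is within $O(\gamma)$ of $a$, and the right side is within $O(C^3\eta)$ of $\hat\Xi a'$. The discarded component of $\hat\Xi a'$ has norm at most $6\gamma$. So $f^j$ is within $O(C^3\eta)\le\eta_h$ of the span of $\psi_w^j$.

*Estimation.* The features may be large on rare views, so we use importance sampling. Put
$$\mathrm{env}_w=1+\sum_j\|\psi_w^j\|^2 .$$
Its mean is at most $1+2(J+1)D$. We maintain an exact sampler for $\tilde R_w\propto\mathrm{env}_wR_w$, which is immediate at a leaf.

Let $\nu$ be the product of $\tilde R_0$, $\tilde R_1$ and the law of the marks at $w$. Put $W=F_w/(\mathrm{env}_0\,\mathrm{env}_1)$. For every function $f$,
$$\mathbb E_{R_w}f=\mathbb E_\nu[Wf]\,/\,\mathbb E_\nu W,\qquad\mathbb E_\nu W\ge D^{-O(1)} .$$
Every entry estimated above satisfies $|f|\le C_1\,\mathrm{env}_0\,\mathrm{env}_1$, for a known $C_1=D^{O(1)}$. So does $f=\mathrm{env}_w$. By Hoeffding's inequality, $D^{O(1)}$ draws from $\nu$ suffice for each estimate.

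To sample from $\tilde R_w$, accept a draw from $\nu$ with probability $W\,\mathrm{env}_w/(2BC_1)$. This takes $D^{O(1)}$ trials in expectation. Over $L$ levels, the expected cost is $D^{O(L)}$.

*The circuit.* Work at round $J$. At leaves, let $\hat R_w=R_w^J$. At internal nodes, let
$$\hat R_w(\bot)=\sigma,\qquad\hat R_w(o_0,o_1)=(1-\sigma)\,\hat k^J(o_0,o_1)\,\hat R_0(o_0)\hat R_1(o_1).$$
The true law $R_w^J$ obeys the same recursion with $k^J$ in place of $\hat k^J$. So the ratio $z_w=\hat R_w/R_w^J$ equals 1 at $\bot$, and elsewhere satisfies
$$z_w-1=\frac{\hat k^J}{k^J}(z_0z_1-1)+\frac{\hat k^J-k^J}{k^J}.$$
Suppose that $z_0$ and $z_1$ are within $\eta$ of 1 in $L^2$. Then $\|z_0z_1-1\|_{L^2(R^\times)}\le3\eta$, and eq. 6 gives $\|z_w-1\|_{L^2(R_w)}=O(C^3\eta)\le\eta_h$. This bound therefore holds at every node.

Set $a_w=\hat R_w\psi_w^J$. The factor $\hat k^J$ cancels, so $a_w(o_0,o_1)$ is linear in $a_0(o_0)\otimes a_1(o_1)$. These vectors form a ConvAC. Let $c$ estimate $\mathbb E\psi_v^J$ to accuracy $\gamma$. By the two properties with $g=1$, we have $\|c\cdot\psi_v^J-1\|=O(\eta_L)$. Cauchy–Schwarz now gives
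$$\sum_o|c\cdot a_v(o)-R_v^J(o)|=\mathbb E\,|z_v\,(c\cdot\psi_v^J)-1|=O(\eta_L)\le\zeta.\qquad\blacksquare$$

### B.3 Fitting One Interaction

The reference model matches the data only approximately. The next lemma keeps this error from being multiplied by $B$ or by the number of features.

**Lemma 3.** Let $\mu$ and $P^\circ$ be distributions on a finite set, both of which can be sampled. Let $\phi$ be a vector of $n$ features whose Gram matrix under $\mu$ has spectrum in $[\frac12,2]$. Suppose that for some $d\le1$, an unknown function $F^*$ with values in $[0,B]$ satisfies
$$F^*\mu\le P^\circ,\qquad\mathbb E_\mu F^*\ge1-d,\qquad\operatorname{dist}_{L^2(\mu)}(F^*,\operatorname{span}\phi)\le\frac{\zeta^3}{6B^2}.$$
Then one can find $F$ with values in $[\zeta,2B]$ such that $\mu'\propto F\mu$ satisfies
$$\sum(P^\circ-4\mu')_+\le2d+7\zeta,\qquad\|P^\circ-\mu'\|_1=O(\sqrt{d+\zeta}).$$
The numbers of samples, feature evaluations and operations are polynomial in $n$, $B$, $1/\zeta$ and the logarithm of the inverse failure probability.

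*Proof.* Let $\mathcal G=\{\|\phi\|^2\le2nB/\zeta\}$. By Markov's inequality, $\mathbb E_\mu[F^*1_{\mathcal G}]\ge1-d-\zeta$. Starting from $F=1$, we increase the objective
$$\ell(F)=\mathbb E_{P^\circ}\ln F-\mathbb E_\mu F$$
using the tests
$$t_-=-1_{\{F\ge2\zeta\}},\qquad t_c=\frac{(c\cdot\phi)^2}{F^2}\,1_{\mathcal G\cap\{F\le B\}}\quad(\|c\|\le2B).$$
While $F\ge\zeta$, all tests are bounded in absolute value by $T=8nB^3/\zeta^3$. The *gain* of a test $t$ is $\mathbb E_{P^\circ}t-\mathbb E_\mu[Ft]$. The gain of $t_c$ is a quadratic form in $c$. We can therefore estimate all gains within $\zeta/4$ from fresh samples, and maximize the estimate by diagonalization.

If some estimated gain exceeds $3\zeta/4$, replace $F$ by $F(1+\alpha t)$, where $\alpha=\zeta/(4T^2)$. This keeps $F$ in $[\zeta,2B]$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, it raises $\ell$ by at least $\zeta^2/(16T^2)$. The objective starts at $-1$ and never exceeds $\ln 2B$. So the process stops after polynomially many steps, and then every gain is at most $\zeta$.

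Let $m$ be the measure $F\mu$, and write $m(f)$ for the integral of $f$. Put $Z=F^*1_{\mathcal G}/F$. We have $m(Z)\ge1-d-\zeta$, and the test $t_-$ gives $m(1)\le1+3\zeta$.

Let $c\cdot\phi$ be the projection of $F^*$ onto the span of $\phi$. Then $\|c\|\le2B$ and
$$\mathbb E_\mu\big|(c\cdot\phi)^2-F^{*2}\big|\le\zeta^3/(3B).$$
On $\mathcal A=\mathcal G\cap\{F\le B\}$, the inequalities $t_c\ge0$ and $F^*\mu\le P^\circ$ give
$$m(Z^31_{\mathcal A})\le\mathbb E_{P^\circ}t_c+\tfrac\zeta3\le\mathbb E_\mu[Ft_c]+\tfrac{4\zeta}3\le m(Z^21_{\mathcal A})+2\zeta .$$
Outside $\mathcal A$ we have $Z\le1$. Hence $m(Z^3)\le m(Z^2)+2\zeta$, and
$$m\big((Z-1)^2(Z+1)\big)=m(Z^3)-m(Z^2)-m(Z)+m(1)\le d+6\zeta.\tag{7}$$

The measure $P^\circ-Zm$ is non-negative and has mass at most $d+\zeta$. Moreover, $4\mu'\ge2m$ and $(Z-2)_+\le(Z-1)^2(Z+1)$. So eq. 7 gives the first conclusion. By Cauchy–Schwarz, it also gives
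$$\|P^\circ-m\|_1\le d+\zeta+\sqrt{2(d+6\zeta)}.$$
Normalizing $m$ at most doubles this distance. $\blacksquare$

### B.4 Assembling the Model

*Proof of theorem 1.* For each node $v$ of height $h$, we construct a reference model frozen at round $hL$ such that
$$\sum_o\big(P_v^{hL}(o)-2q\,R_v^{hL}(o)\big)_+\le d_h,\qquad d_h=3\zeta(4^h-1).\tag{8}$$
At a leaf this holds because the reference pixel is uniform.

Let $v$ have height $h\ge1$ and children $0,1$. Put $i=(h-1)L$ and $j=hL$. The measure $\min(P_v,\,e^IP_0\otimes P_1)$ has mass at least $1-\zeta$. Apply $i$ rounds of masking to both children, and multiply the result by
$$\prod_{b=0,1}\min\big(1,\ 2qR_b^i(o_b)/P_b^i(o_b)\big).$$
By eq. 8 for the children, this removes mass at most $2d_{h-1}$. The remaining measure is dominated by the data law of $\bar O_v^i$. It equals $g\cdot(R_0^i\otimes R_1^i)$ for some function $0\le g\le B$.

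Now continue masking to round $j$. These rounds act by the same Markov kernel on the data and on the reference models. Let $P^\circ$ be the data law of $\bar O_v^j$, let $\mu=R_0^j\otimes R_1^j$, and let $F^*=\mathbb E^\times[g\mid\bar O_v^j]$. Then
$$F^*\mu\le P^\circ,\qquad\mathbb E_\mu F^*\ge1-d,\qquad d=\zeta+2d_{h-1}.$$

Apply lemma 2 to both children, and put $\phi=\psi_0^j\otimes\psi_1^j$. By eq. 5, $F^*$ is within $2BC^{-4}\le\zeta^3/(6B^2)$ of the span of $\phi$. We can sample $P^\circ$ by masking data. We can sample $\mu$ by recursive rejection, in expected time $D^{O(L)}$. Lemma 3 therefore supplies a factor $F_v$, which defines $R_v$.

The marks at $v$ are independent of the children and have the same law under the data and the model. Since $2q\ge4$ and $2d+7\zeta=d_h$, eq. 8 follows.

At the root, lemma 3 also bounds the $\ell_1$ distance between the two view laws at round $L^2$ by $O(\sqrt{\zeta N^2})$. This is at most $\epsilon/2$ when $c_0$ is small. The last $L$ rounds cannot increase the distance. A final application of lemma 2, with $i=L^2$, gives a ConvAC within $\epsilon/2+\zeta\le\epsilon$ of $P^\sigma$.

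There are $D^{O(1)}$ estimates in total, each of which can be made to fail with probability at most $e^{-D}$. Their combined failure probability is below $\epsilon/2$. The data are used only in lemma 3, which needs $D^{O(1)}$ samples. The expected time before termination or the first failure is $D^{O(L)}$. Stopping the algorithm at $2/\epsilon$ times this bound completes the proof. $\blacksquare$

## C Proofs for the Examples and for Classification

*Proof of claim 1.* (a) On the support of the two marginals, consider the matrix
$$P_v(x_{v0},x_{v1})\big/\sqrt{P_{v0}(x_{v0})P_{v1}(x_{v1})}.$$
It represents a conditional expectation, so its singular values are at most one. Its squared Frobenius norm, which equals $\mathbb E_P[P_v/(P_{v0}P_{v1})]$, is therefore at most $r$. Apply Markov's inequality. In the listed models, siblings are independent given a hidden variable with at most $r$ values, which gives the rank bound.

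(b) Only the energies of $v$ and its ancestors couple its two children to each other or to the remaining pixels. Thus $P_v=a_0(x_{v0})a_1(x_{v1})\tau/Z$, where $a_0,a_1$ are probability vectors and $\tau,Z\in[1,e^{Lb}]$. Since $P_{vi}\ge a_i/Z$, the ratio in definition 1 is at most $\tau Z\le e^{2Lb}$.

(c) The exceptional event for $P$ has $P'$-probability at most $\beta/\pi$. Each of the two events $P'_{vi}<\beta P_{vi}$ has $P'$-probability at most $\beta$. Outside these three events,
$$P'_v\le e^IP_{v0}P_{v1}/\pi\le e^IP'_{v0}P'_{v1}/(\pi\beta^2).\qquad\blacksquare$$

*Proof of corollary 1.* We may assume that $\beta$ equals its stated upper bound. Put $\epsilon'=\epsilon/(10K)$, and estimate each class probability within $\epsilon'/2$. A class whose estimate is at least $\epsilon'$ has probability at least $\epsilon'/2$. By claim 1(c), theorem 1 applies to its conditional law with accuracy $\epsilon'$.

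For these classes, let $Q(y,o)$ be the estimated probability times the learned circuit. For the others, let $Q(y,o)=0$. If $P(y,o)$ denotes the joint law of the label and the view, then with probability at least $1-\epsilon$,
$$\sum_{y,o}|Q(y,o)-P(y,o)|\le\epsilon .$$

Let $z$ be the observation after the further deletions, including the set $m$. Write $Q(y,z)$ and $P(y,z)$ for the sums over the values of the pixels in $m$. The classifier returns $\arg\max_yQ(y,z)$. Under MAR, the probability of $(y,z)$ is $\mathcal Q(m\mid z)P(y,z)$. The excess error is therefore at most
$$\sum_z\mathcal Q(m\mid z)\sum_y|Q(y,z)-P(y,z)|\le\sum_{y,o}|Q(y,o)-P(y,o)|\sum_m\mathcal Q(m\mid o)\le\epsilon.\qquad\blacksquare$$

## D Proof for the Lower Bounds

*Proof of claim 2.* (a) Let $n=N/2$, and let $x,x'$ be the two halves of the input. Put
$$\mathsf H(x,x')=(-1)^{x\cdot x'},\qquad P=\frac{1+\mathsf H}{4^n+2^n}.$$
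This distribution is at most twice uniform. Its marginals on proper subtrees are within a factor of two of uniform. Hence it is $(\ln8,0)$-bounded.

Let $Q$ have width $D$ and satisfy $\|Q-P\|_1\le\frac12$. As a matrix indexed by $(x,x')$, it has rank at most $D$. By Auerbach's lemma, its column space has a basis of $\ell_1$-unit vectors whose coordinate functionals have norm one. Thus $Q$ is a sum of at most $D$ terms $u_iv_i^\top$, with $\|u_i\|_1=1$ and $\|v_i\|_1\le\frac32$.

Delete the rows with $\sum_i|u_i(x)|>20D2^{-n}$ and the columns with $\sum_i|v_i(x')|>30D2^{-n}$. At most a $1/20$ fraction of each is deleted, so the remaining rectangle has $P$-mass at least $0.8$. Since $\mathsf H=1$ on the support of $P$, the inner product of $Q$ with $\mathsf H$ on this rectangle is at least $0.3$.

On the other hand, $\|\mathsf H\|=2^{n/2}$, and the restricted vectors satisfy $\|u_i\|_2\|v_i\|_2\le30D2^{-n}$. So the same inner product is at most $30D^22^{-n/2}$. It follows that $D\ge2^{n/4}/10$.

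For the remaining parts, suppose that $P$ is uniform on $n$ inputs, and choose the labeling uniformly at random. With at most $n/10$ samples, the test input is unseen with probability at least $0.9$. Every learner then has expected error at least $0.45$ on some labeling. It remains to exhibit such distributions for which the masked input almost always determines the original.

(b) Divide the pixels into subtrees of size $b\in[2L,4L)$, and fill each with copies of an independent uniform bit. This distribution is $(\ln2,0)$-bounded and has $2^{N/b}$ inputs. All the bits can be read except with probability at most $N2^{-b}\le1/N$.

(c) Choose a power of two $m\in(\frac1{200\sigma},\frac1{100\sigma}]$. Fill each of the $m$ subtrees at depth $\log_2m$ with copies of an independent uniform symbol. This distribution is $(\ln q,0)$-bounded and has $q^m$ inputs.

Let $p_h$ be the probability that the marks within a subtree of height $h$ hide all its pixels. Then $p_0=\sigma$ and $p_h\le\sigma+p_{h-1}^2$, so $p_h\le2\sigma$. There are $m-1$ nodes above the chosen subtrees. Hence all the symbols can be read except with probability at most $3\sigma m\le0.03$. $\blacksquare$
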